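# Distributed Differentially Private Computation with Optimally Correlated Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Sites that jointly estimate a statistic of sensitive data may need more noise than a trusted curator, because colluding sites can subtract the noise they know. We show that the cost of collusion is the Lovász number $\vartheta$ of the intersection graph of the possible sets of honest sites. For every collusion structure, we give a protocol with no trusted party that has the privacy guarantee of the centralized Gaussian mechanism and variance arbitrarily close to $\vartheta$ times the centralized variance. We also prove a lower bound for all interactive protocols with information-theoretic privacy. The two bounds match, including the constant, in the limit of high privacy and large samples. For differential privacy on trust graphs with $S$ sites, this reduces a known gap of $\sqrt S$ to a constant for fixed $\epsilon,\delta>0$, and to $O(\log S)$ for fixed $\epsilon$ and $\delta=0$. The protocol's data-independent setup can take exponential time.

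## 1 Introduction

Research consortia often need a statistic of records that cannot be gathered in one place. If each of $S$ sites protects its own contribution with differential privacy (DP), the estimate has $S$ times the noise variance of a pooled analysis. Correlating the noise across sites reduces this loss.

The CAPE protocol of Imtiaz, Mohammadi and Sarwate [1] does so without a trusted party. Its main theorem treats equal sample sizes and at most $\lceil S/3\rceil-1$ colluding sites. We allow any sample sizes and any family of coalitions, and ask for the least error that any protocol can achieve.

**Related Works.** Distributed noise generation goes back to Dwork et al. [2]. With $S_C$ colluders, independent noise shares combined with masking cost a factor $S/(S-S_C)$ in variance [3, 4, 5]. Later work treats personalized budgets [6] and decentralized learning [7]. Vithana et al. [8] find the optimal covariance among Gaussian mechanisms with linear decoders. Pathegama et al. [9] approach the centralized optimum for pure DP against a curious server, and leave aside how the correlations are generated securely. Generic secure computation can emulate a curator when a majority is honest [10], or more generally when every two possible honest sets intersect [11].

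The closest work is that of Ghazi, Kumar, Manurangsi and Wang [12] on trust graphs. Their upper bound is the value of a linear program. Their lower bound is a packing number, obtained by reduction to the local model [13]. These can differ by a factor of order $\sqrt S$, and closing the gap is left open there. We know of no later improvement.

**Our Contribution.**

- We propose a protocol, $\vartheta$-CAPE, whose variance is within a factor $1+\eta$ of $\vartheta$ times the pooled variance, for any $\eta>0$ (Theorem 1(a)). This can be polynomially smaller than the variance of the earlier methods, even when they are combined with generic secure computation.
- We show that the factor $\vartheta$ is necessary, with no restriction on interaction, noise distribution, decoder or bias (Theorem 1(b)). For threshold collusion, the optimal factor is $1$ when $S_C<S/2$ and $S/(S-S_C)$ otherwise.
- We determine the optimal error on trust graphs up to a constant for fixed $\epsilon,\delta>0$, and up to a logarithm for pure DP (Section 4). Neither bound of [12] is tight in general.

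## 2 Data and Privacy Model

**Notation.** We write $[S]=\{1,\dots,S\}$, and $\phi,\Phi$ for the standard normal density and distribution function. The vector $\boldsymbol\xi_{-i}$ is $\boldsymbol\xi$ without entry $i$. We put $\operatorname{mmse}(X\mid V)=\mathbb E(X-\mathbb E[X\mid V])^2$.

**Distributed Data Setting.** There are $S$ sites and an aggregator. Site $s$ holds a dataset $\mathbb D_s$ of $N_s$ records, and $N=\sum_sN_s$. The aggregator must estimate $F=\sum_s f_s(\mathbb D_s)\in\mathbb R^D$, where replacing one record changes $f_s$ by at most $\Delta$ in Euclidean norm. In the *mean problem*, records lie in $[0,1]$, $F$ is their mean and $\Delta=1/N$.

Every party has an independent random tape, and every pair has a private channel. A protocol may use any number of rounds and real-valued messages, and must terminate almost surely. Each message is a measurable function of the sender's data, tape and previously received messages. Parties follow the protocol and are computationally unbounded.

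**Definition 1 (Privacy).** Let $P,Q$ range over the output laws of a mechanism on inputs differing in one record. The mechanism is $(\epsilon,\delta)$-DP if $P(A)\le e^\epsilon Q(A)+\delta$ for all events $A$. It is $\mu$-Gaussian DP ($\mu$-GDP) [16] if, for all $A$,
$$P(A)\le \Psi_\mu(Q(A)),\qquad \Psi_\mu(p)=\Phi(\Phi^{-1}(p)+\mu).\tag{1}$$

We use the following facts from [16]. The function $\Psi_\mu$ is concave, and post-processing preserves (1). Two Gaussians with identity covariance and means at distance at most $\mu$ satisfy (1). Finally, $\mu$-GDP is equivalent to $(\epsilon,\delta_\mu(\epsilon))$-DP for all $\epsilon\ge0$, where
$$\delta_\mu(\epsilon)=\Phi(-\epsilon/\mu+\mu/2)-e^\epsilon\,\Phi(-\epsilon/\mu-\mu/2).$$
The Gaussian mechanism on the pooled data therefore has variance $\tau_{\rm pool}^2=\Delta^2/\mu^2$ per coordinate.

**Definition 2 (Collusion structure).** A collusion structure is a list $\mathcal H=(H_1,\dots,H_m)$ of nonempty subsets of $[S]$, the possible honest sets. The view $V_i$ consists of the data, tapes and messages of all parties outside $H_i$, including the aggregator. A protocol is private against $\mathcal H$ if each $V_i$ is private with respect to the records held in $H_i$.

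**Definition 3 (Lovász number [15]).** Let $\Gamma$ be the graph on $[m]$ that joins $i\ne j$ when $H_i\cap H_j\neq\emptyset$. Its Lovász number is
$$\vartheta=\min\ \max_i\ \langle \mathbf c,\mathbf u_i\rangle^{-2},\tag{2}$$
where the minimum is over unit vectors $\mathbf c,\mathbf u_1,\dots,\mathbf u_m$ with $\mathbf u_i\perp\mathbf u_j$ whenever $H_i\cap H_j=\emptyset$. It can be computed by semidefinite programming.

## 3 Optimal Correlation Assisted Private Estimation

### 3.1 Conventional Approaches to Distributed DP Computations

Suppose site $s$ adds independent Gaussian noise of variance $y_s\tau_{\rm pool}^2$ and only the sum is revealed. Privacy requires $\sum_{s\in H_i}y_s\ge1$ for all $i$. Let $\mathrm{LP}$ be the least feasible $\sum_sy_s$. This is the linear program of [12].

Secure computation can improve on this, since one noise term can be hidden for a whole family of pairwise intersecting honest sets [11]. Adding independent terms of this kind gives at best $\bar\chi_f$, the fractional clique cover number of $\Gamma$. The packing lower bound of [12] is of order $\alpha$, the largest number of pairwise disjoint honest sets. By [15],
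$$\alpha\le\vartheta\le\bar\chi_f\le \mathrm{LP}.$$
The last inequality holds because the honest sets containing a given site form a clique.

For comparison, we also record the exact cost of CAPE.

**Proposition 1.** *In the mean problem with equal sample sizes and $S_H=S-S_C$ honest sites, CAPE calibrated exactly to $\mu$-GDP has variance*
$$\frac{S(S+S_H)}{S_H(S+1)}\,\tau_{\rm pool}^2 .$$

The proof is in Appendix B. The factor tends to $5/2$ when $S_C=\lceil S/3\rceil-1$, whereas $\vartheta=1$ there.

**Remark 1.** Proposition 1 disagrees with Theorem 1 of [1], whose proof does not condition on the colluders' own noise terms, although these enter every honest message. The formula stated there gives a factor of at least $(S+2)/(S+1)$, so Theorem 1 below improves on either value.

### 3.2 Proposed Scheme: $\vartheta$-CAPE

**Trust/Collusion Model.** Fix any $\mathcal H$. Choose an *owner* $o(j)\in H_j$ for each $j$. Choose a *tester* $t(j,k)\in H_j\cap H_k$ for each $j\le k$ with $H_j\cap H_k\ne\emptyset$.

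**Correlated Noise.** We use one noise variable $\xi_i$ per honest set, known only inside $H_i$. Suppose $\boldsymbol\xi\sim\mathcal N(\mathbf 0,\mathbf M^{-1})$ with $M_{ii}=1$. Then $\xi_i$ has conditional variance $1$ given all the other entries, while $\sum_i\xi_i$ has variance $\mathbf 1^\top\mathbf M^{-1}\mathbf 1$.

The difficulty is to sample $\boldsymbol\xi$ without a dealer. If $M_{jk}=0$ for disjoint $H_j,H_k$, then each factor of the density can be evaluated by a single site that already knows its arguments. The sites can then use rejection sampling, and the successful trial reveals nothing beyond its success. This zero pattern is exactly the constraint in (2).

**Lemma 1.** *For every $\lambda>\vartheta$ there is a positive definite $\mathbf M$ with unit diagonal, with $M_{jk}=0$ whenever $H_j\cap H_k=\emptyset$, and with $\mathbf 1^\top\mathbf M^{-1}\mathbf 1\le\lambda$.*

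**Detailed Description of the Protocol.** The public parameters are $\mathbf M$ and positive numbers $B,\tau,\kappa,b$. The pairwise Gaussian masks in Algorithm 2 are those of [5].

> **Algorithm 1: Generate correlated noise**
>
> 1. For each $j$, site $o(j)$ draws $\xi_j$ uniformly from $[-B,B]$ and sends it to the sites in $H_j$.
> 2. Each tester $t(j,k)$ independently announces "accept" with probability $p_{jk}$, where $p_{jj}=e^{-\xi_j^2/2}$ and $p_{jk}=e^{-M_{jk}\xi_j\xi_k-B^2}$ for $j<k$.
> 3. If all tests accept, keep $\boldsymbol\xi$. Otherwise restart with fresh randomness.

Each $p_{jk}$ is at most $1$, because $|M_{jk}|\le1$.

> **Algorithm 2: $\vartheta$-CAPE**
>
> 1. Run Algorithm 1 independently for each of the $D$ coordinates.
> 2. Each pair $s<s'$ privately shares $r_{ss'}\sim\mathcal N(\mathbf 0,\kappa^2\mathbf I)$ and sets $r_{s's}=-r_{ss'}$.
> 3. Site $s$ sets $e_s=\tau\sum_{j:\,o(j)=s}\xi_j+\sum_{s'\ne s}r_{ss'}$, and draws $g_s$ with independent Laplace entries of scale $b$.
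> 4. Site $s$ sends $\hat a_s=f_s(\mathbb D_s)+e_s+g_s$. The aggregator outputs $\sum_s\hat a_s$.

**Lemma 2.** *Algorithm 1 terminates almost surely. Its output has the law of $\boldsymbol\xi^*\sim\mathcal N(\mathbf 0,\mathbf M^{-1})$ conditioned on $[-B,B]^m$. For each $i$, everything seen outside $H_i$ during Algorithm 1 is conditionally independent of $\xi_i$ given $\boldsymbol\xi_{-i}$.*

The term $g_s$ will be very small. It removes the effect of the truncation on privacy, through the next lemma.

**Lemma 3.** *For $0<\mu_0<\mu$ and $\epsilon_0>0$ there is $\beta_0>0$ with the following property. Suppose $e^{-\epsilon_0}Q\le P\le e^{\epsilon_0}Q$. Suppose also that $P,Q$ are within total variation distance $\beta_0$ of laws $P^*,Q^*$, respectively, that satisfy (1) with parameter $\mu_0$. Then $P,Q$ satisfy (1) with parameter $\mu$.*

Lemmas 1–3 are proved in Appendix C.

**Theorem 1 (Privacy and optimality of $\vartheta$-CAPE).** *Fix any collusion structure $\mathcal H$, any sample sizes and any $\mu>0$.*

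*(a) For every $\eta>0$, the parameters can be chosen so that Algorithm 2 is $\mu$-GDP against $\mathcal H$, is unbiased, and has variance at most*
$$(1+\eta)\,\vartheta\,\tau_{\rm pool}^2$$
*in each coordinate.*

*(b) Consider any protocol for the mean problem. Suppose that, for each $i$, there are $n\ge1$ records held in $H_i$ such that $V_i$ is $\mu$-GDP with respect to each of them. Then its worst-case mean squared error is at least*
$$\gamma(\mu,n)\,\vartheta\,\tau_{\rm pool}^2,\qquad 
\gamma(\mu,n)=\frac{\mu^2}{4\sinh(\mu^2/4)+\frac4n\cosh(\mu^2/4)} .$$

**Remark 2.** For a protocol that is private against $\mathcal H$, one can take $n=\min_i\sum_{s\in H_i}N_s$. The function $\gamma$ does not depend on $S$ or $\mathcal H$, and it tends to $1$ as $\mu\to0$ and $n\mu^2\to\infty$. It is already close to $1$ at ordinary parameters: $\gamma(1,10^3)>0.985$ and $\gamma(0.5,10^4)>0.997$.

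*Proof of (a).* Choose $\lambda>\vartheta$, $\tau>\tau_{\rm pool}$ and $b>0$ such that
$$\lambda\tau^2+2Sb^2<(1+\eta)\vartheta\tau_{\rm pool}^2.$$
Take $\mathbf M$ from Lemma 1. Choose $\kappa$ so large that $\mu_0:=\Delta\sqrt{\tau^{-2}+\kappa^{-2}}<\mu$. We choose $B$ last. Put $\beta=\Pr[\boldsymbol\xi^*\notin[-B,B]^m]$, which tends to $0$ as $B\to\infty$.

The masks cancel, so the error is $\tau\sum_j\xi_j+\sum_sg_s$. It has mean zero by symmetry. By Lemma 2, each coordinate has variance at most $\lambda\tau^2/(1-\beta)+2Sb^2$. This meets the claimed bound for large $B$.

For privacy, fix $i$ and change one record at a site $s\in H_i$, so that $f_s$ changes by $v$ with $\|v\|_2\le\Delta$. Let $\tilde V$ consist of $\boldsymbol\xi_{-i}$, the masks with an endpoint outside $H_i$, and the messages $(\hat a_{s'})_{s'\in H_i}$. By Lemma 2, $V_i$ can be generated from $\tilde V$ without the data of $H_i$. It therefore suffices to prove (1) for the two laws $P,Q$ of $\tilde V$.

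First, fix all randomness other than $g_s$. Then $\tilde V$ depends on the changed record only through $f_s+g_s$. Hence $e^{-\epsilon_0}Q\le P\le e^{\epsilon_0}Q$ with $\epsilon_0=\sqrt D\,\Delta/b$, which does not depend on $B$.

Second, let $P^*,Q^*$ be the laws of $\tilde V$ when $\boldsymbol\xi^*$ replaces $\boldsymbol\xi$ in every coordinate. They are within total variation distance $D\beta$ of $P,Q$. Write
$$\xi_i^*=Z-\sum_{j\ne i}M_{ij}\xi_j^* .$$
In each coordinate, $Z=(\mathbf M\boldsymbol\xi^*)_i$ has variance $M_{ii}=1$ and is uncorrelated with $\xi^*_j$ for $j\ne i$. So $Z$ is standard normal and independent of $\boldsymbol\xi^*_{-i}$.

Adding $v$ to $f_s$ has the same effect on $\tilde V$ as adding $v/\tau$ to $Z$ and, if $s\ne o(i)$, adding $v$ to $r_{s,o(i)}$. Indeed, in that case the two changes cancel in $\hat a_{o(i)}$. Thus $P^*,Q^*$ are a common post-processing of two Gaussians with identity covariance whose means are at distance at most $\|v\|_2\sqrt{\tau^{-2}+\kappa^{-2}}\le\mu_0$. They satisfy (1) with parameter $\mu_0$.

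Taking $B$ so large that $D\beta\le\beta_0$ and applying Lemma 3 completes the proof. ∎

### 3.3 Utility Analysis

Part (b) follows from two lemmas. The first makes no privacy assumption. It shows that every protocol supplies a feasible point of (2).

**Lemma 4.** *Let the sites' datasets be independent, and let $X=\sum_sX_s$, where $X_s$ is a bounded function of $\mathbb D_s$. In any protocol, the aggregator's output $Y$ satisfies*
$$\mathbb E(X-Y)^2\ \ge\ \vartheta\cdot\min_i\operatorname{mmse}(X\mid V_i).$$

*Proof.* Let $W_i$ and $\bar W_i$ be the data and tapes inside and outside $H_i$. Let $\Pi_i$ be the sequence of messages crossing between the two sides. Then $V_i$ is equivalent to $(\bar W_i,\Pi_i)$.

We use the standard fact, familiar from two-party DP [14], that $W_i$ and $\bar W_i$ are conditionally independent given $\Pi_i$. To see it, note that they are independent initially. Each crossing message is a function of one of them and of the earlier crossing messages, so conditioning on it preserves conditional independence. Martingale convergence extends this to unboundedly many rounds.

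Put $X_{H_i}=\sum_{s\in H_i}X_s$. It follows that
$$R_i:=X-\mathbb E[X\mid V_i]=X_{H_i}-\mathbb E[X_{H_i}\mid\Pi_i].\tag{3}$$
The first expression shows that $R_i$ is orthogonal in $L^2$ to every square-integrable function of $V_i$. The second shows that the sites of $H_i$ can jointly compute $R_i$. If $H_j\cap H_i=\emptyset$, all sites of $H_j$ lie outside $H_i$, so $R_j$ is a function of $V_i$. Hence $\langle R_i,R_j\rangle=0$.

We may assume that $Y\in L^2$ and that every $R_i\neq0$. Since $Y$ is also a function of $V_i$, we have $\langle X-Y,R_i\rangle=\|R_i\|^2$. The unit vectors $\mathbf u_i=R_i/\|R_i\|$ and $\mathbf c=(X-Y)/\|X-Y\|$ are feasible in (2). Therefore $\vartheta\le\max_i\|X-Y\|^2/\|R_i\|^2$. ∎

**Lemma 5.** *Let $K$ be the sum of $n$ independent fair bits, and let $V$ be the output of a mechanism on these bits.*

*(a) If the mechanism is $\mu$-GDP, then $\operatorname{mmse}(K\mid V)\ge\gamma(\mu,n)/\mu^2$.*

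*(b) If it is $(\epsilon,\delta)$-DP, then $\operatorname{mmse}(K\mid V)\ge\dfrac{e^{-2\epsilon}(1-\delta)^2}{8(\epsilon^2+2\delta+1/n)}$.*

The proof is in Appendix D.

*Proof of Theorem 1(b).* Let all records be independent fair bits, let $X$ be their sum, and let $Y$ be $N$ times the protocol's estimate. Fix $i$ and reveal every record except the $n$ designated ones in $H_i$. This cannot increase the mmse. Lemma 5(a), applied for each value of the revealed records, gives $\operatorname{mmse}(X\mid V_i)\ge\gamma(\mu,n)/\mu^2$. Now apply Lemma 4 and divide by $N^2$. The worst-case error is at least this average error. ∎

**Proposition 2 (Performance gain).**

*(i) If any $S_C<S$ sites may collude, then $\vartheta=1$ for $S_C<S/2$, and $\vartheta=S/(S-S_C)$ otherwise.*

*(ii) If the honest sets are the adjacent pairs in a ring of five sites, then $\alpha=2$, $\vartheta=\sqrt5$ and $\bar\chi_f=\mathrm{LP}=5/2$.*

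*(iii) For arbitrarily large $S$, there is a graph on the $S$ sites whose closed neighborhoods, taken as the honest sets, give*
$$\alpha=O(\log S),\qquad \vartheta=\Theta(S^{1/4}),\qquad \mathrm{LP}\ge\bar\chi_f=\Omega(\sqrt S/\log S).$$

The proof is in Appendix E. In case (i), these factors were known to be achievable [2, 4, 10], and the matching converse is new. In cases (ii) and (iii), both the upper and the lower bound are new.

### 3.4 Scope of $\vartheta$-CAPE

Theorem 1(a) applies to any sum of local statistics of bounded sensitivity. Examples include clipped gradients and the coefficient arrays of the functional mechanism in [1]. Unequal sample sizes cost nothing.

The lower bound concerns information-theoretic privacy with no trusted setup. It does not apply when a dealer or a computational assumption is available. We do not treat dropouts, malicious behavior or finite precision.

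## 4 Application: Pure Privacy and Trust Graphs

Gaussian noise does not give pure DP. We obtain it by letting each site occasionally add Laplace noise. Occasional noise addition appears in [3]. Here its probability depends on the correlated noise that the site has seen.

**Theorem 2.** *Consider the mean problem with any $\mathcal H$, and let $\Lambda=2+\sqrt{8+3\ln S}$.*

*(a) For every $\epsilon>0$, some protocol is $(\epsilon,0)$-DP against $\mathcal H$ and has mean squared error at most $(\vartheta+3)\Lambda^2/(N\epsilon)^2$.*

*(b) If each $V_i$ is $(\epsilon,\delta)$-DP with respect to each of $n$ records held in $H_i$, then the worst-case mean squared error is at least*
$$\frac{\vartheta}{N^2}\cdot\frac{e^{-2\epsilon}(1-\delta)^2}{8(\epsilon^2+2\delta+1/n)}.$$

*Proof.* Part (a) is proved in Appendix F. For (b), repeat the proof of Theorem 1(b) with Lemma 5(b). ∎

In the trust graph model [12], each site is a vertex of a graph and holds one record. That record must be private against everyone outside the site's closed neighborhood. We treat the estimate as public, take the closed neighborhoods as honest sets, and use $n=1$. The optimal mean squared error for the sum of records in $[0,1]$ is then:

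- $\Theta(\vartheta)$ for fixed $\epsilon>0$ and $\delta\in(0,1)$, by Theorems 1(a) and 2(b), with constants independent of the graph;
- between $\Omega(\vartheta)$ and $O(\vartheta\log (2S))$ for fixed $\epsilon>0$ and $\delta=0$.

The corresponding bounds of [12], proved for $\delta=0$, are $\Omega(\alpha)$ and $O(\mathrm{LP})$. Proposition 2(iii) shows that both can be off by a polynomial factor on the same graph. Their robust model is covered as well, by listing as honest sets the closed neighborhoods with the compromised neighbors removed.

## 5 Conclusions

The Lovász number determines the accuracy of distributed private summation under collusion. Orthonormal representations of $\Gamma$ give noise that the sites can sample privately. Conversely, the coalitions' estimation errors in any protocol form such a representation. Two questions remain open: whether the factor $\vartheta$ can be reached with polynomial communication, and whether the logarithm is needed for pure DP.

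## References

1. H. Imtiaz, J. Mohammadi, A. D. Sarwate. Distributed differentially private computation of functions with correlated noise. arXiv:1904.10059, version of April 2019.
2. C. Dwork, K. Kenthapadi, F. McSherry, I. Mironov, M. Naor. Our data, ourselves: privacy via distributed noise generation. EUROCRYPT, 2006.
3. E. Shi, T.-H. H. Chan, E. Rieffel, R. Chow, D. Song. Privacy-preserving aggregation of time-series data. NDSS, 2011.
4. M. Heikkilä et al. Differentially private Bayesian learning on distributed data. NeurIPS, 2017.
5. C. Sabater, A. Bellet, J. Ramon. An accurate, scalable and verifiable protocol for federated differentially private averaging. arXiv:2006.07218.
6. J. Liu et al. TPMDP: threshold personalized multi-party differential privacy via optimal Gaussian mechanism. arXiv:2305.11192.
7. Y. Allouah, A. Koloskova, A. El Firdoussi, M. Jaggi, R. Guerraoui. The privacy power of correlated noise in decentralized learning. ICML, 2024.
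8. S. Vithana, V. R. Cadambe, F. P. Calmon, H. Jeong. Correlated privacy mechanisms for differentially private distributed mean estimation. SaTML, 2025.
9. M. Pathegama, S. Avasarala, V. R. Cadambe, J. Ziani. Local differential privacy with correlated noise achieves central-DP optimal cost. arXiv:2605.30476.
10. M. Ben-Or, S. Goldwasser, A. Wigderson. Completeness theorems for non-cryptographic fault-tolerant distributed computation. STOC, 1988.
11. M. Hirt, U. Maurer. Player simulation and general adversary structures in perfect multiparty computation. J. Cryptology 13, 2000.
12. B. Ghazi, R. Kumar, P. Manurangsi, S. Wang. Differential privacy on trust graphs. arXiv:2410.12045.
13. T.-H. H. Chan, E. Shi, D. Song. Optimal lower bound for differentially private multi-party aggregation. ESA, 2012.
14. A. McGregor et al. The limits of two-party differential privacy. FOCS, 2010.
15. L. Lovász. On the Shannon capacity of a graph. IEEE Trans. Inf. Theory 25, 1979.
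16. J. Dong, A. Roth, W. J. Su. Gaussian differential privacy. J. R. Stat. Soc. B 84, 2022.
17. E. L. Lehmann. Comparing location experiments. Ann. Statist. 16, 1988.
18. B. Bobrovsky, M. Zakai. A lower bound on the estimation error for certain diffusion processes. IEEE Trans. Inf. Theory 22, 1976.
19. F. Juhász. The asymptotic behaviour of Lovász' $\vartheta$ function for random graphs. Combinatorica 2, 1982.

## Appendix

### A Communication Overhead

Only the last step of Algorithm 2 uses the data, and it sends one $D$-dimensional message per site. The masks use $O(S^2D)$ real numbers. A trial of Algorithm 1 sends $O(mS)$ real numbers and broadcasts $O(m^2)$ bits. It succeeds with probability at least $e^{-m^2B^2}$, so the expected cost is finite but can be exponential. For threshold structures, the known protocols [4, 10] are preferable in practice.

### B Proof of Proposition 1

In CAPE, site $s$ sends $a_s+\hat e_s-\frac1S\sum_{s'}\hat e_{s'}+g_s$. Here $a_s$ is the local mean, of sensitivity $S/N$. The terms $\hat e_s\sim\mathcal N(0,\tau^2)$ and $g_s\sim\mathcal N(0,\tau^2/S)$ are independent, and $\sum_s\hat e_s$ is public. The average of the messages has variance $\tau^2/S^2$.

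Let $H$ be the honest set. Apart from the colluders' own independent variables, their view is equivalent to $\sum_{s\in H}\hat e_s$ together with $(a_s+\hat e_s+g_s)_{s\in H}$. Given the former, the latter is Gaussian with covariance
$$\tau^2\left(\mathbf I-\mathbf 1\mathbf 1^\top/S_H\right)+(\tau^2/S)\,\mathbf I.$$
The eigenvalues are $\tau^2/S$ on $\mathbf 1$ and $\tau^2(S+1)/S$ on $\mathbf 1^\perp$. The exact GDP parameter is the Mahalanobis length of a shift by $S/N$ in one coordinate, so
$$\mu^2=\frac{S^2}{N^2\tau^2}\left[\frac S{S_H}+\Big(1-\frac1{S_H}\Big)\frac S{S+1}\right]=\frac{S^2}{N^2\tau^2}\cdot\frac{S(S+S_H)}{S_H(S+1)}.$$
Solving for $\tau^2/S^2$ gives the claim. ∎

### C Proofs of Lemmas 1–3

*Proof of Lemma 1.* Take optimal vectors in (2) and put $\omega_i=1/(\sqrt\lambda\langle\mathbf c,\mathbf u_i\rangle)$, so that $|\omega_i|<1$. With $\mathbf e_i$ the standard basis of $\mathbb R^m$, set
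$$\mathbf u_i'=\Big(\omega_i\mathbf u_i,\ \sqrt{1-\omega_i^2}\,\mathbf e_i\Big).$$
These are linearly independent unit vectors, and $\mathbf u'_j\perp\mathbf u'_k$ whenever $H_j\cap H_k=\emptyset$. Let $\mathbf M$ be their Gram matrix. The vector $\mathbf z=(\sqrt\lambda\,\mathbf c,\mathbf 0)$ has inner product $1$ with each of them. Its projection onto their span therefore has squared norm $\mathbf 1^\top\mathbf M^{-1}\mathbf 1$, which is at most $\|\mathbf z\|^2=\lambda$. ∎

*Proof of Lemma 2.* The product of all the $p_{jk}$ is a positive constant times $\exp(-\boldsymbol\xi^\top\mathbf M\boldsymbol\xi/2)$. This gives termination and the stated law. The failed trials, including their number, are independent of the successful one.

Implement each test as $U_{jk}\le p_{jk}$, with $U_{jk}$ uniform on $[0,1]$. Every test involving index $i$ is run inside $H_i$, and $\xi_i$ is never sent outside $H_i$. In the successful trial, the other parties thus see only a function of $\boldsymbol\xi_{-i}$ and $(U_{jk})_{j,k\ne i}$. Given success and $\boldsymbol\xi$, these $U_{jk}$ are independent and uniform on $[0,p_{jk}]$. None of these intervals depends on $\xi_i$. ∎

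*Proof of Lemma 3.* We have $\Psi_\mu(p)/p\to\infty$ as $p\to0$, and $(1-\Psi_\mu(p))/(1-p)\to0$ as $p\to1$. So there is $p_0\in(0,\frac12)$ such that
$$e^{\epsilon_0}p\le\Psi_\mu(p)\ \text{ for }p\le p_0,\qquad 1-e^{-\epsilon_0}(1-p)\le\Psi_\mu(p)\ \text{ for }p\ge1-p_0 .$$
If $p=Q(A)$ lies in either range, the first hypothesis gives (1).

On $[p_0,1-p_0]$, the difference $\Psi_\mu-\Psi_{\mu_0}$ has a positive minimum. By uniform continuity, for small enough $\beta_0<p_0$ and all $p$ in this interval,
$$P(A)\le\Psi_{\mu_0}(p+\beta_0)+\beta_0\le\Psi_\mu(p).\qquad∎$$

### D Proof of Lemma 5

The argument adapts Lehmann's comparison of experiments [17] and the Bobrovsky–Zakai bound [18].

Let $Q_k$ be the law of $V$ given $K=k$. Uniformly random bit strings of weights $k$ and $k+1$ can be coupled to differ in one bit. By Jensen's inequality, $Q_k$ and $Q_{k+1}$ therefore satisfy the assumed privacy inequality in both directions.

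**A general bound.** For $0\le k<n$, let $\nu_k$ be a finite measure that is absolutely continuous with respect to both $Q_k$ and $Q_{k+1}$. Put
$$\ell_-=\frac{d\nu_{K-1}}{dQ_K}(V),\qquad \ell_+=\frac{d\nu_K}{dQ_K}(V),\qquad T=\frac{2K}n\ell_--\frac{2(n-K)}n\ell_+,$$
with $\ell_-=1$ if $K=0$ and $\ell_+=1$ if $K=n$. Let $K'\sim\mathrm{Bin}(n-1,\frac12)$. Weighting the law of $K$ by $2K/n$ gives the law of $K'+1$, and weighting it by $2(n-K)/n$ gives the law of $K'$. So for bounded $a$,
$$\mathbb E\big[T\,(K-a(V))\big]=\mathbb E\int\big[(K'+1-a)-(K'-a)\big]\,d\nu_{K'}=\mathbb E|\nu_{K'}|,$$
where $|\nu|$ is the total mass. By Cauchy–Schwarz,
$$\operatorname{mmse}(K\mid V)\ge(\mathbb E|\nu_{K'}|)^2\big/\,\mathbb ET^2.\tag{4}$$

**Part (a).** Let $U=K+Z/\mu$, with $Z$ an independent standard normal. We first show that $\operatorname{mmse}(K\mid V)\ge\operatorname{mmse}(K\mid U)$. For any estimator $Y$,
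$$\mathbb E(Y-K)^2=2\int_{\mathbb R}C_y(\{Y>y\})\,dy,\qquad C_y(A)=\mathbb E(K-y)_++\mathbb E[(y-K)1_A].$$
Let $Y$ be a function of $V$, and fix $y$. By (1), the extended real numbers $\Phi^{-1}(Q_k(Y>y))-\mu k$ are nonincreasing in $k$. Choose $z\in[-\infty,\infty]$ that separates those with $k\le y$ from those with $k>y$.

Given $K=k$, the event $A=\{U>-z/\mu\}$ has probability $\Phi(\mu k+z)$. This is at most $Q_k(Y>y)$ for $k\le y$, and at least $Q_k(Y>y)$ for $k>y$. Hence $C_y(A)\le C_y(\{Y>y\})$. Among events determined by $U$, the cost $C_y$ is minimized by $\{\mathbb E[K\mid U]>y\}$. Integrating over $y$ proves the comparison.

Now apply (4) to $U$, with $\nu_k=\mathcal N(k+\frac12,\mu^{-2})$. Then $\ell_\pm=\exp(\pm\mu Z/2-\mu^2/8)$ wherever its coefficient in $T$ is nonzero. Since $\mathbb E(2K/n)^2=1+\frac1n$ and $\mathbb E[4K(n-K)/n^2]=1-\frac1n$,
$$\mathbb ET^2=2\big(1+\tfrac1n\big)e^{\mu^2/4}-2\big(1-\tfrac1n\big)e^{-\mu^2/4}=\mu^2/\gamma(\mu,n).$$

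**Part (b).** Take $\nu_k=\min(Q_k,Q_{k+1})$, so that $0\le\ell_\pm\le1$. Privacy, applied to the event $\{\ell_\pm<e^{-\epsilon}\}$, gives
$$\mathbb E[(e^{-\epsilon}-\ell_\pm)_+\mid K]\le e^{-\epsilon}\delta.$$
Hence $|\nu_k|\ge e^{-\epsilon}(1-\delta)$. For $\ell\in[0,1]$ we have $(1-\ell)^2\le(1-e^{-\epsilon})^2+2(e^{-\epsilon}-\ell)_+$, so $\mathbb E[(1-\ell_\pm)^2\mid K]\le\epsilon^2+2\delta$. Write
$$T=\Big(\frac{4K}n-2\Big)-\frac{2K}n(1-\ell_-)+\frac{2(n-K)}n(1-\ell_+).$$
The first term has norm $2/\sqrt n$. Conditioning on $K$ shows that the remaining two together have norm at most $2\sqrt{\epsilon^2+2\delta}$. Thus $\mathbb ET^2\le8(\epsilon^2+2\delta+1/n)$, and (4) gives the claim. ∎

### E Proof of Proposition 2

(i) The honest sets are the subsets of size $S_H=S-S_C$. If $S_H>S/2$, they intersect pairwise and $\vartheta=1$. Otherwise $\Gamma$ is the complement of the Kneser graph. Lovász [15] shows that the Kneser graph has Lovász number $\binom{S-1}{S_H-1}$. He also shows that the Lovász numbers of a vertex-transitive graph and its complement multiply to the number of vertices. Hence $\vartheta=\binom S{S_H}\big/\binom{S-1}{S_H-1}=S/S_H$.

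(ii) Here $\Gamma$ is the five-cycle, so $\alpha=2$ and $\vartheta=\sqrt5$ [15]. Its cliques have size at most two, so $\bar\chi_f\ge5/2$. Taking $y_s=\frac12$ gives $\mathrm{LP}\le5/2$.

(iii) Let $\Gamma_0$ be a random graph on $k$ vertices with edge probability $\frac12$. With probability tending to one, it has $\Theta(k^2)$ edges, no isolated vertex, clique and independence numbers $O(\log k)$, and Lovász number $\Theta(\sqrt k)$ [19].

Create one site for each vertex and each edge of $\Gamma_0$, so that $S=\Theta(k^2)$. Join each edge-site to its two endpoints and to all other edge-sites. The closed neighborhoods of two vertex-sites intersect exactly when the vertices are adjacent in $\Gamma_0$. The closed neighborhood of an edge-site meets every closed neighborhood.

So $\Gamma$ is $\Gamma_0$ with universal vertices added. These change neither $\alpha$ nor $\vartheta$, since they can be assigned $\mathbf u=\mathbf c$ in (2). Each clique covers only $O(\log k)$ vertices of $\Gamma_0$, so $\bar\chi_f=\Omega(k/\log k)$. ∎

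### F Proof of Theorem 2(a)

**Protocol.** Take $\mathbf M$ from Lemma 1 with $\lambda=\vartheta+\frac12$. Let $\tau=\Lambda/(N\epsilon)$, $L\ge32S^{5/2}$ and $B=mL$. Make two changes to Algorithm 2.

- The masks are uniform on $\mathbb R/2\mathbb Z$, and the messages $\hat a_s$ are reduced modulo $2$. The output is the distance from $\sum_s\hat a_s$ to $2\mathbb Z$.
- Site $s$ privately sets $g_s$ to $\tau$ times a standard Laplace variable with probability
$$q_s=\min\Big\{1,\ \frac1S+\frac1L\max_{j:\,s\in H_j}|\xi_j|\Big\},$$
and to $0$ otherwise. An empty maximum is $0$.

**Utility.** Distance to $2\mathbb Z$ is $1$-Lipschitz and is the identity on $[0,1]$. The mean squared error is therefore at most
$$\tau^2\Big(\mathbb E(\mathbf 1^\top\boldsymbol\xi)^2+2\sum_s\mathbb Eq_s\Big).$$
As $L\to\infty$, the bracket tends to $\mathbf 1^\top\mathbf M^{-1}\mathbf 1+2$. So it is at most $\vartheta+3$ for large $L$.

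**Privacy.** Fix $i$. The masks internal to $H_i$ make its messages uniform subject to their sum. With Lemma 2, this shows that $V_i$ is a post-processing of $\boldsymbol\xi_{-i}$ and
$$\sum_{s\in H_i}f_s+\tau Z,\qquad Z=\xi_i+\sum_{s\in H_i}g_s/\tau .$$
Fix $\boldsymbol\xi_{-i}$. It suffices to show that the conditional density of $Z$ has a $\Lambda$-Lipschitz logarithm, because one record shifts $\sum_{s\in H_i} f_s/\tau$ by at most $\epsilon/\Lambda$.

Let $h_k$ be the density of a sum of $k\ge1$ standard Laplace variables. Its logarithm is $1$-Lipschitz, a property preserved by shifts and mixtures. It is largest at $0$, and by Chebyshev's inequality it gives mass at least $\frac12$ to $[-2\sqrt k,2\sqrt k]$. Hence
$$h_k(z)\ge e^{-|z|}/(8\sqrt S)\qquad(1\le k\le S).\tag{5}$$

Suppose first that $|\xi_j|\ge L$ for some $j\ne i$ with $H_j\cap H_i\ne\emptyset$. Then a site of $H_i$ has $q_s=1$, whatever $\xi_i$ is. The density of $Z$ is a mixture of shifts of the $h_k$, and we are done.

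Otherwise $\zeta=-\sum_{j\ne i}M_{ij}\xi_j$ satisfies $|\zeta|\le B-L$. The conditional density of $\xi_i$ is proportional to $\phi(u-\zeta)$ on $[-B,B]$. Let $w(u)=\prod_{s\in H_i}(1-q_s)$ be the probability that no site of $H_i$ adds Laplace noise when $\xi_i=u$. The function $w$ is $(S/L)$-Lipschitz, is at most $1-1/S$, and vanishes for $|u|\ge L$.

The density of $Z$ is thus proportional to $\rho=\rho_0+\rho_1$. Here $\rho_0(z)=\phi(z-\zeta)w(z)$ accounts for the case with no Laplace noise. The remainder $\rho_1$ is a nonnegative mixture of shifts of the $h_k$, so $|\rho_1'|\le\rho_1$ almost everywhere.

Put $x=|z-\zeta|$. Keeping only the contribution of $|\xi_i-\zeta|\le1$ and using (5),
$$\rho_1(z)\ge\frac{0.68}{S}\cdot\frac{e^{-x-1}}{8\sqrt S}\ge\frac{e^{-x}}{32S^{3/2}}.\tag{6}$$
Almost everywhere, $|\rho_0'|\le x\rho_0+(S/L)\phi(x)$. Since $\phi(x)\le e^{-x}$ and $L\ge32S^{5/2}$, the second term is at most $\rho_1$ by (6). If $x\le\Lambda$, the first term is at most $\Lambda\rho_0$. If $x>\Lambda$, then $x\le e^{x-1}$ and the definition of $\Lambda$ give
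$$x\rho_0\le x\phi(x)\le\frac{e^{1-(x-2)^2/2}}{\sqrt{2\pi}}\,e^{-x}\le\frac{e^{-3}}{\sqrt{2\pi}}\cdot\frac{e^{-x}}{S^{3/2}}\le\rho_1 .$$
Altogether, $|\rho'|\le\Lambda\rho_0+3\rho_1\le\Lambda\rho$ almost everywhere. Since $\rho$ is positive and locally Lipschitz, $\log\rho$ is $\Lambda$-Lipschitz. ∎
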